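# Memorize or Specialize: The Activation Sets the Sample Complexity of Wide MLPs on Clustered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilayer perceptron (MLP) can fit clustered data by devoting a few neurons to each cluster, or by memorizing the sample. Abedsoltan, Boix-Adsera, Kalogiannis and Belkin used the first option to prove that a norm-constrained ReLU network learns $K$ cluster-specific single-index functions from $K^7$ samples. We show that the second option determines how far this guarantee can be improved. For wide networks regularized by their Frobenius norm, the sample complexity is $\Theta(K^3)$ with ReLU, $\Theta(K^{5/2})$ with ReGLU, $\Theta(K^{7/3})$ with SwiGLU, and $\Theta(K^{9/4})$ with GELU. With predictions clipped to the label range, the upper and lower bounds match up to constant factors for every bounded nonconstant Lipschitz link. Below the threshold, no network on the regularization path asymptotically beats a constant predictor. The four rates are instances of one law, $K^{2+1/q}$, where $q$ is determined by the activation at the origin.

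## 1 Introduction

Feature learning in neural networks need not produce one representation shared by all inputs. Abedsoltan et al. [1] demonstrate this on regression problems in which every cluster has its own predictive direction. In their theoretical model,

$$
x=(e_c,z),\qquad c\sim\operatorname{Unif}([K]),\qquad z\sim\mathcal N(0,I_K),\qquad y=g(z_c).
$$

Neurons specialized to individual clusters approximate this target with small weights. From this, [1, Theorem 2] deduces that a Frobenius-constrained ReLU network is consistent with $K^7$ samples, while rotationally invariant kernels need super-polynomially many.

That result gives no lower bound for the MLP. It also does not address a finding in the experiments of [1]: wide networks with different activations need noticeably different amounts of data.

**Main contributions.** We assign each activation an integer *order* $q$. For wide MLPs regularized by their Frobenius norm, we prove:

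**(a) Below $K^{2+1/q}$ samples, nothing is learned.** Memorizing is cheaper than specializing, and no choice of norm budget or weight decay beats a constant predictor.

**(b) Above $K^{2+1/q}$ samples, the target is learned,** however wide the network is.

| Activation | Order $q$ | Squared norm to memorize $n$ labels | Sample complexity |
|---|---|---|---|
| ReLU | 1 | $(n/K)^{1/2}$ | $\Theta(K^3)$ |
| ReGLU | 2 | $(n/K)^{2/3}$ | $\Theta(K^{5/2})$ |
| SwiGLU, GEGLU, tanh | 3 | $(n/K)^{3/4}$ | $\Theta(K^{7/3})$ |
| GELU, SiLU | 4 | $(n/K)^{4/5}$ | $\Theta(K^{9/4})$ |

Thus the four activations tested in [1] are polynomially separated from one another. The proof determines, up to constants, the least norm at which each of them can interpolate random labels on Gaussian inputs.

### 1.1 Discussion

A heuristic count explains the exponent. Specializing costs squared norm of order $K$ for every activation. Memorizing $n$ labels takes about $s=n/K$ neurons. Suppose each has weights of size $\rho\ll1$. Quadratic polynomials store only $O(K^2)$ labels, so what matters is a neuron's output modulo such polynomials. This has size $\rho^{q+1}$. The $s$ outputs add incoherently, so $\sqrt s\,\rho^{q+1}\approx1$ and the squared norm is $s\rho^2\approx s^{q/(q+1)}$. This reaches $K$ when $n\approx K^{2+1/q}$.

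An activation therefore learns sooner when it is worse at memorizing with small weights. Gating is one way to achieve this, and smoothness is another. Our ordering of ReLU, ReGLU and SwiGLU agrees with the test errors tabulated in [1]. There GELU beats ReLU but trails the gated units, whereas our asymptotics place it first. Those experiments use Adam, noisy routing and $K\le50$, so our theorems do not apply to them directly.

Our results concern global optima rather than training dynamics. The bounds match once the width is at least $K^{1+1/q}\log^3K$, that is, once the parameter count exceeds the threshold sample size by a factor $\log^3K$. For narrower networks, such as the width $K^{9/8}$ chosen in the proof in [1], our lower bound is smaller.

### 1.2 Prior Work

**Memorization versus generalization.** Our lower-bound strategy comes from Ardeshir, Hsu and Sanford [2]: show that some interpolant has smaller norm than every accurate network. They prove that minimum-norm ReLU interpolation fails on $d$-bit parity with $o(d^2/\sqrt{\log d})$ samples. Parkinson et al. [15] apply the strategy to the whole loss–norm Pareto frontier to separate depths two and three. Varma et al. [19] use a similar comparison to predict a critical dataset size in grokking. We obtain matching bounds and determine their dependence on the activation.

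**Memorization with small weights.** The closest construction is that of Bubeck, Eldan, Lee and Mikulincer [6]. In our scaling, they memorize approximately, using ReLU neurons with biases, at total weight $\widetilde O(\sqrt{n/K})$. We remove the logarithms, interpolate exactly, use no biases, and treat gated and smooth activations. Their result allows more general inputs than ours. We borrow from [6] the repeated fitting of residuals and the use of label-weighted sums of inputs as hidden weights; see also [8]. Madden and Thrampoulidis [12] count the neurons needed for smooth activations, without controlling the weights.

**Norm-based capacity.** Networks of squared norm $B$ have Rademacher complexity $O(B\sqrt{K/n})$ for ReLU [14], and the same up to logarithms for Lipschitz activations [18]. Our $K^3$ upper bound for constrained ReLU networks is a routine consequence of this, but the smaller exponents are not. For homogeneous models, weight decay is known to act as a nonconvex sparsity penalty [9]. We exploit a similar effect without homogeneity, through a rounding argument in the spirit of Makovoz [13].

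**Gated activations.** Lyu et al. [11] show that gating improves the conditioning of the neural tangent kernel. Arefin et al. [3] compare the expressivity of tied and untied blocks at fixed width. Our separation is statistical and persists at unlimited width.

### 1.3 Paper Structure

Section 2 defines the networks and their order. Section 3 states the lower and upper bounds with proof sketches. Appendix A contains the full proofs.

## 2 Preliminaries

A width-$m$ network is $f_\theta=\sum_{j=1}^mN_{\vartheta_j}$, where all neurons are of one of two types:

$$
\begin{aligned}
\text{standard:}\quad&N_\vartheta(x)=a\,\phi(w\cdot x),&&\vartheta=(a,w),\\
\text{gated:}\quad&N_\vartheta(x)=a\,\phi(w\cdot x)\,(w'\cdot x),&&\vartheta=(a,w,w').
\end{aligned}
$$

As in [1], $\|\theta\|_F^2=\frac12\sum_j\|\vartheta_j\|^2$. Our proofs also cover hidden biases that are included in this norm: append a coordinate equal to $1$ to $x$.

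**Activations.** We take $\phi$ to be either ReLU or *smooth*. Smooth means that $\phi\in C^\infty$, $\phi(0)=0$, each derivative of positive order is bounded, and $\int|\phi''|<\infty$.

The *order* is $q=1$ for standard ReLU neurons and $q=2$ for gated ones (ReGLU). For smooth $\phi$, expand $\phi(t)$ in the standard case, or $t\phi(t)$ in the gated case, at $t=0$. The order $q$ is the least degree above two with a nonzero coefficient, which we assume exists. The expansions

$$
t\operatorname{SiLU}(t)=\frac{t^2}2+\frac{t^3}4+\cdots,\qquad
\operatorname{GELU}(t)=\frac t2+\frac1{\sqrt{2\pi}}\Bigl(t^2-\frac{t^4}6+\cdots\Bigr)
$$

give $q=3$ for SwiGLU and $q=4$ for GELU.

The constant $C$ may change between lines and depends only on the activation and the link. How large $K$ must be may depend on all other fixed quantities in a statement.

## 3 Theory

We use the distribution of [1, Data Setting 2].

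> **Data Setting 1 — Clustered single-index data.** Let $g$ be a fixed nonconstant Lipschitz function with $|g|\le G_0$. Draw $c\sim\operatorname{Unif}([K])$ and $z\sim\mathcal N(0,I_K)$ independently, and set $x=(e_c,z)$ and $y=f^\star(x)=g(z_c)$. The sample consists of $n$ independent copies.

Let $T$ denote clipping to $[-G_0,G_0]$, and define

$$
\widehat{\mathcal L}(\theta)=\frac1n\sum_{i=1}^n\bigl(f_\theta(x_i)-y_i\bigr)^2,\qquad
\mathcal R(\theta)=\mathbb E\bigl(Tf_\theta(x)-y\bigr)^2.
$$

Clipping can only reduce the error, so lower bounds on $\mathcal R$ also apply to $\|f_\theta-f^\star\|_{L^2}^2$. The best constant predictor has risk $V=\operatorname{Var}g(z_1)>0$.

> **Training Setup 1 — Norm-regularized MLPs.** Fix the width $m$. A network $\theta$ is *norm-minimal* if no width-$m$ network of strictly smaller norm has training loss at most $\widehat{\mathcal L}(\theta)$. This includes:
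> - least-norm empirical risk minimizers (ERMs) under any budget $\|\theta\|_F^2\le B$;
> - minimizers of $\widehat{\mathcal L}(\theta)+\lambda\|\theta\|_F^2$ for any $\lambda>0$;
> - minimum-norm interpolants.

### 3.1 Wide MLPs Learn Nothing from Fewer than $K^{2+1/q}$ Samples

**Theorem 1 (The whole regularization path fails).** *For every $\varepsilon\in(0,1)$ there is $\alpha>0$ such that the following holds for all large $K$. Suppose $m\ge K\log^4K$ and*

$$
n\le\alpha\min\Bigl\{K^{2+1/q},\ \frac{mK}{\log^3K}\Bigr\}.
$$

*Then, with probability at least $1-\varepsilon$, every norm-minimal network satisfies $\mathcal R(\theta)\ge V-\varepsilon$.*

The conclusion holds even if $B$ or $\lambda$ is tuned on the population risk. In particular, for ReLU networks of width at least $K^2\log^3K$, no choice of budget makes the ERM guarantee of [1, Theorem 2] true with $o(K^3)$ samples.

The main ingredient is the following construction.

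**Theorem 2 (The cost of memorization).** *Fix $\sigma>0$ and $\varepsilon\in(0,1)$. Let the labels $y_i$ satisfy $\mathbb Ey_i^4\le\sigma^4$, and be either independent of the inputs or of the form $h(z_{i,c_i})$. For all large $K$ and $K^2\le n\le K^{9/4+1/q}$, with probability at least $1-\varepsilon$, some network interpolates all $n$ labels and has*

$$
\text{width}\le C\,\frac nK\log^3K,\qquad
\|\theta\|_F^2\le\frac C\varepsilon\,\sigma^{2/(q+1)}\Bigl(\frac nK\Bigr)^{q/(q+1)}.
$$

*Here $C$ depends only on the activation.*

**Proof sketch.** To memorize, we take finite differences of a neuron along several random directions and one data-dependent direction, all in disjoint blocks of coordinates. At each training point, the resulting function has a small bias toward the correct label. It is odd in each random block, and each such block reduces interference from the other labels by a factor of about $\sqrt K$. Combining $O(n/K)$ copies halves the residual. We repeat on fresh coordinates and remove the final, tiny residual exactly.

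It remains to show that squared norm $o(K)$ is useless for prediction. Only $o(K)$ neurons can then be large, and we restrict attention to directions they do not see. The small neurons cannot make the effect of $z_c$ depend on whether the input belongs to cluster $c$. They also cannot make the clipped output sensitive to most coordinates at once. The complete proofs are in Appendices A.1 and A.2.

### 3.2 The Same Order of Samples Suffices at Every Width

**Theorem 3 (Learning above the threshold).** *For every $\varepsilon\in(0,1)$ there are constants $b$ and $C_\varepsilon$ such that the following holds for all large $K$. If $m\ge bK$ and $n\ge C_\varepsilon K^{2+1/q}$, then, with probability at least $1-\varepsilon$, we have $\mathcal R(\theta)\le\varepsilon$ for:*

*(a) every ERM under the budget $\|\theta\|_F^2\le bK$;*

*(b) every minimizer of $\widehat{\mathcal L}(\theta)+\lambda\|\theta\|_F^2$ with $\lambda=\varepsilon/(4bK)$;*

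*(c) every minimum-norm interpolant, provided also that $n\le K^{9/4+1/q}$ and $m\ge(n/K)\log^4K$.*

This rests on a capacity bound that does not depend on the width.

**Theorem 4 (Capacity of a Frobenius ball).** *Let $x$ be as in Data Setting 1, and let $y$ be any label with $|y|\le G_0$. For every width and every $B\ge1$,*

$$
\mathbb E\sup_{\|\theta\|_F^2\le B}\bigl(\mathcal R(\theta)-\widehat{\mathcal L}(\theta)\bigr)_+
\le C\sqrt{\frac{KB^{1+1/q}+K^2\log(2B)}n}.
$$

Theorem 4 also shows that the norm in Theorem 2 is optimal. For independent random signs and $G_0=1$, every network has $\mathcal R\ge1$. Hence, when $n\gg K^2\log K$ in the range of Theorem 2, an interpolant of squared norm $o((n/K)^{q/(q+1)})$ exists with vanishing probability.

For ReLU, clipping can be dropped at a logarithmic cost. This gives the conclusion of [1, Theorem 2] with exponent $3$ in place of $7$.

**Proposition 5 (ReLU without clipping).** *There are budgets $B_K$ such that, for any widths $m_K\ge B_K$ and sample sizes $n_K\ge K^3\log^4K$, any ReLU ERM satisfies $\mathbb E\|\widehat f-f^\star\|_{L^2}^2\to0$.*

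**Proof sketch.** Specialized neurons approximate the target with squared norm $O(K)$. To bound capacity, we split off a quadratic polynomial and sort the neurons by norm. We round the largest $s\asymp B^{1+1/q}$ neurons to nets, more finely for larger neurons, using $O(Ks)$ bits in total. The rounding errors and all remaining neurons have Rademacher complexity $O(\sqrt{Ks/n})$. The complete proofs are in Appendices A.3–A.5.

## Appendix A: Proofs for Section 3

We use four published facts.

- **(F1)** [16] For a locally Lipschitz, Euclidean-valued function $F$ of a standard Gaussian vector, $\mathbb E\|F-\mathbb EF\|^p\le C\,\mathbb E\|\nabla F\|_{\rm HS}^p$ for $p\in\{1,4\}$, with $C$ universal.
- **(F2)** [7] A degree-$q$ polynomial $P$ in standard Gaussians with $\mathbb EP^2=1$ satisfies $\mathbb P(|P|\le t)\le Cq\,t^{1/q}$.
- **(F3)** [5, Theorem 2.10 and Corollary 2.6] Consider at most $e^\ell$ averages, $\ell\ge1$, each of $n$ independent centered variables satisfying $\mathbb E|X|^p\le p!\,v^2M^{p-2}$ for all integers $p\ge2$. Their largest absolute value has expectation at most $C(v\sqrt{\ell/n}+M\ell/n)$.
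- **(F4)** [10] If $\psi$ is bounded, continuous and nonconstant, the functions $t\mapsto\psi(st+b)$ span a dense subspace of $L^4(\mu)$ for every finite measure $\mu$ on $\mathbb R$.

### A.1 Proof of Theorem 1

We first deduce the theorem from Theorem 2 and Lemma 6, which is stated after the main proof.

*Proof of Theorem 1.* Take $\alpha\le1$, and extend the sample by independent points to size $n_0=\lfloor\alpha\min\{K^{2+1/q},mK/\log^3K\}\rfloor$. For large $K$ we have $n_0\ge K^2$. By Theorem 2, with probability at least $1-\varepsilon$ there is an interpolant of width at most $C\alpha m$ and squared norm at most $B=C\varepsilon^{-1}\sqrt\alpha\,K$.

For small $\alpha$, this network has width at most $m$. It has zero loss on the original sample, so every norm-minimal network has squared norm at most $B$. Lemma 6 gives $\mathcal R\ge V-C(\sqrt\alpha/\varepsilon)^{1/4}$, which is at least $V-\varepsilon$ for small $\alpha$. ∎

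#### A.1.1 Networks of Small Norm Do Not Beat a Constant

**Lemma 6 (The cost of prediction).** *At any width, $\|\theta\|_F^2\le B$ implies $\mathcal R(\theta)\ge V-C(B/K)^{1/4}$.*

*Proof.* The constants below depend on $\phi$ only through $|\phi(0)|$, $\sup|\phi'|$ and $\int|\phi''|$. These are uniformly bounded for $\nu\log(1+e^{t/\nu})$, which tends to ReLU as $\nu\to0$. By dominated convergence, we may therefore assume that $\phi$ has a bounded continuous second derivative. Put $\gamma=B/K$. We may also assume $\gamma\le1$.

*Step 1: directions unseen by large neurons.* Call a neuron large if $\|\vartheta_j\|>1$, and small otherwise. There are at most $2B$ large neurons. The $z$-parts of their hidden weights span a subspace of $\mathbb R^K$ of dimension at most $4B$. Let $Q$ project onto its orthogonal complement.

Set $u_c=Qe_c/\|Qe_c\|$ if $\|Qe_c\|^2\ge1/2$, and $u_c=0$ otherwise. In both cases $\|e_c-u_c\|^2\le2\|(I-Q)e_c\|^2$. Hence

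$$
\frac1K\sum_c\|e_c-u_c\|^2\le8\gamma,\qquad
\sum_c(u_c\cdot v)^2\le2\|Qv\|^2\quad\text{for all }v. \tag{A.1}
$$

Let $\zeta$ be an independent standard Gaussian, and put

$$
z^{[c]}=z+(\zeta-u_c\cdot z)u_c,\qquad\Delta_cF=F(z^{[c]})-F(z).
$$

For fixed $c$, (F1) along $u_c$ gives $\mathbb E|\Delta_cF|\le C\,\mathbb E|\partial_{u_c}F|$. Write $f_c(z)=f_\theta(e_c,z)$ and $f_0(z)=f_\theta(0,z)$. Below, $c$ and $c'$ are independent and uniform.

*Step 2: the effect of resampling barely depends on the cluster.* At the input $(se_c,z)$, $s\in[0,1]$, a small neuron equals $ah$ with $h=\phi(p)p'$, where

$$
p=\beta_0+s\beta_c+w\cdot z,\qquad p'=\beta_0'+s\beta'_c+w'\cdot z.
$$

Here $w,w'$ denote the $z$-parts of the weights, $\beta,\beta'\in\mathbb R^K$ the routing parts, and $\beta_0,\beta_0'$ the biases. For standard neurons take $p'\equiv1$. Let $\hat w=w/\|w\|$, with $\hat w=0$ if $w=0$.

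If $w\neq0$, then $\mathbb E[|p'|\mid\hat w\cdot z=t]\le3+|t|$. Integrating against the Gaussian density gives

$$
\mathbb E|\phi''(p)p'|\le C/\|w\|. \tag{A.2}
$$

For any direction $u$,

$$
\partial_s\partial_uh=\phi''(p)p'\,\beta_c(w\cdot u)+\phi'(p)\bigl(\beta_c\,w'\cdot u+\beta_c'\,w\cdot u\bigr).
$$

By (A.2), its mean absolute value over $z$ is at most $C(|\beta_c|+|\beta'_c|)(|\hat w\cdot u|+|w'\cdot u|)$.

Take $u=u_c$ and average over the cluster index, which may be either $c$ or $c'$. In both cases, Cauchy–Schwarz and (A.1) give the bound $C(\|\beta\|+\|\beta'\|)/K$. Now multiply by $|a|$, sum over small neurons, and integrate over $s$. Large neurons are constant along $u_c$, so

$$
\mathbb E|\Delta_c(f_c-f_0)|+\mathbb E|\Delta_c(f_{c'}-f_0)|\le C\gamma. \tag{A.3}
$$

*Step 3: an unrelated direction has little influence.* Let $\mathcal AF=\operatorname{tr}(Q\nabla^2F)-Qz\cdot\nabla F$. This operator annihilates large neurons. For a small neuron,

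$$
\mathcal Ah=\|Qw\|^2\phi''(p)p'+2\phi'(p)\,Qw\cdot Qw'-(Qw\cdot z)\phi'(p)p'-(Qw'\cdot z)\phi(p).
$$

By (A.2), $\mathbb E|\mathcal Ah|\le C(\|w\|+\|w'\|)$, and therefore $\mathbb E|\mathcal Af_{c'}|\le CB$. Since $T'\in\{0,1\}$, Gaussian integration by parts yields

$$
\mathbb E\|Q\nabla(Tf_{c'})\|^2=\mathbb E\bigl[Q\nabla(Tf_{c'})\cdot\nabla f_{c'}\bigr]=-\mathbb E\bigl[Tf_{c'}\,\mathcal Af_{c'}\bigr]\le CB.
$$

Averaging over $c$ with (A.1), we obtain

$$
\mathbb E|\Delta_c(Tf_{c'})|\le C\sqrt\gamma. \tag{A.4}
$$

*Step 4: a cluster's own direction has little influence.* Put $\Gamma(v,D)=|T(v+D)-T(v)|$, $v_c=f_c(z)$ and $D_c=\Delta_cf_0$. Since $\Gamma$ is $1$-Lipschitz in $D$, (A.3) and (A.4) give $\mathbb E\,\Gamma(v_{c'},D_c)\le C\sqrt\gamma$.

Fix $z$, $\zeta$ and $t>0$. Let $S_\pm=\{c:\Gamma(v_c,D_c)>t,\ \pm D_c>0\}$. If $c,c'$ lie in the same one of these sets and $|D_c|\ge|D_{c'}|$, monotonicity of $T$ gives $\Gamma(v_{c'},D_c)>t$. Therefore

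$$
\mathbb P_{c,c'}\bigl(\Gamma(v_{c'},D_c)>t\bigr)\ge\frac{|S_+|^2+|S_-|^2}{2K^2}\ge\frac14\,\mathbb P_c\bigl(\Gamma(v_c,D_c)>t\bigr)^2.
$$

Integrate over $t\in[0,2G_0]$, $z$ and $\zeta$. Cauchy–Schwarz gives $(\mathbb E\,\Gamma(v_c,D_c))^2\le8G_0\,\mathbb E\,\Gamma(v_{c'},D_c)$. Using (A.3) again,

$$
\mathbb E|\Delta_c(Tf_c)|\le C\gamma^{1/4}. \tag{A.5}
$$

*Step 5: conclusion.* Let $\tilde g=g-\mathbb Eg(\zeta)$. For each fixed $c$,

$$
\bigl|\mathbb E[Tf_c(z^{[c]})\,\tilde g(z_c)]\bigr|\le C\|e_c-u_c\|.
$$

If $u_c=0$, this follows from boundedness. Otherwise $z^{[c]}$ is independent of the centered variable $\tilde g(u_c\cdot z)$, and it follows because $g$ is Lipschitz. Together with (A.1) and (A.5), this gives $\mathbb E[Tf_\theta(x)\tilde g(z_c)]\le C\gamma^{1/4}$. Finally, expanding the square shows that $\mathcal R(\theta)\ge V-2\,\mathbb E[Tf_\theta(x)\tilde g(z_c)]$. ∎

### A.2 Proof of Theorem 2

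All networks in this subsection depend on $z$ alone. We identify a network with its vector of values on the sample, and write $|r|_4=(n^{-1}\sum_ir_i^4)^{1/4}$.

Set $k=3$ for ReLU, $k=2$ for ReGLU, and $k=q-1$ for smooth activations. In every case, the hypothesis on $n$ implies $n\le K^{k+3/4}$. The main proof uses Lemmas 7 and 8, which follow it.

*Proof of Theorem 2.* Split $[K]$ into halves $I_1,I_2$, and condition on the cluster indices. The vector $r^{(0)}=(y_i\mathbf 1_{\{c_i\in I_1\}})_i$ is independent of all $z$-coordinates in $I_2$. We fit it using those coordinates. The remaining labels are fitted in the same way with the halves exchanged, and the two networks are added.

Let $a_0$ be the constant in Lemma 8, and put

$$
S=\lceil(a_0+1)\log_2n\rceil,\qquad\rho=(\sigma^2K/n)^{1/(2q+2)}.
$$

At stage $s=1,\dots,S$, apply Lemma 7 to the current residual $r^{(s-1)}$, using previously unused coordinates of $I_2$ and the parameters

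$$
d_s=\Bigl\lfloor\frac K{10(k+2)s^2}\Bigr\rfloor,\qquad\rho_s=\frac\rho{s^2}.
$$

There are enough coordinates, since $(k+2)\sum_sd_s\le K/5$. Each residual is independent of the coordinates used to fit it. The numerical hypotheses of Lemma 7 hold for large $K$, because $K/(C\log^2K)\le d_s\le K$.

By induction, $\mathbb E|r^{(s)}|_4^4\le16^{-s}\sigma^4$. The total width is at most $C(n/K)S^3$. The expected total squared norm is at most

$$
C\sum_{s\ge1}\Bigl(\sigma^2\rho^{-2q}\,4^{-s}s^{4q}+\frac{\rho^2n}{Ks^2}\Bigr)\le C\sigma^{2/(q+1)}(n/K)^{q/(q+1)}.
$$

The final residual has expected Euclidean norm at most $2\sigma\sqrt n\,2^{-S}=o(n^{-a_0})$. With probability $1-o(1)$, Lemma 8 removes it, adding width $Cn/K$ and squared norm at most $1$. Markov's inequality for the squared norm completes the proof. ∎

#### A.2.1 Halving the Residual

For $\rho\in(0,1]$, define

$$
(\chi(v),\iota)=\begin{cases}(\rho^{1-q}\phi'(\rho v),\,1)&\text{for standard neurons},\\(\rho^{1-q}\phi(\rho v),\,0)&\text{for gated neurons}.\end{cases}
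$$

Then $\chi(v)=\mathbf 1_{\{v>0\}}$ for ReLU and $\chi(v)=v_+$ for ReGLU. For smooth activations, $\chi^{(k)}(v)=\phi^{(k+\iota)}(\rho v)$, and $\phi^{(k+\iota)}(0)\ne0$ by the definition of $q$.

For $t\in\mathbb R^k$, define the finite difference

$$
\mathsf P_tF(v)=2^{-k}\sum_{\omega\in\{\pm1\}^k}\omega_1\cdots\omega_k\,F(v+\omega\cdot t).
$$

It is odd in each $t_l$. If $F\in C^k$, then

$$
\mathsf P_tF(v)=t_1\cdots t_k\,2^{-k}\int_{[-1,1]^k}F^{(k)}(v+s\cdot t)\,ds. \tag{A.6}
$$

Take disjoint coordinate blocks $z^0,\dots,z^k,z^*$ and weights $w^0,\dots,w^k,u$. With $t_l=w^l\cdot z^l$, $t=(t_1,\dots,t_k)$ and $U=u\cdot z^*$, define the *atom*

$$
A(z)=\int_0^U\mathsf P_t\chi(t_0+\iota v)\,dv. \tag{A.7}
$$

Carrying out the integral shows that $A$ is a sum of at most $2^{k+1}$ neurons. Their outer weights are $\pm2^{-k}\rho^{-q}$. The hidden weights of each have total squared norm at most $\rho^2(\|u\|^2+\sum_l\|w^l\|^2)$. Moreover, uniformly in $\rho$,

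$$
|A(z)|\le C(1+\|t\|)^k|U|. \tag{A.8}
$$

This follows from (A.6) for smooth activations. It holds for ReLU because $\chi$ is bounded, and for ReGLU because $\chi$ is Lipschitz.

**Lemma 7 (One stage).** *There are positive constants $\eta,\rho_0,d_0$, depending only on the activation, with the following property. Suppose $\rho\le\rho_0$, $d\ge d_0$ and $d^2\le n\le\eta^2d^{k+1}$. Fix $r\in\mathbb R^n$, and let $z_1,\dots,z_n$ be independent standard Gaussians in $\mathbb R^{(k+2)d}$. Then there is a randomized network $F=f_\theta$ of width at most $Cn/d$ such that*

$$
\mathbb E|r-F|_4^4\le\frac{|r|_4^4}{16},\qquad
\mathbb E\|\theta\|_F^2\le C\Bigl(\rho^{-2q}|r|_4^2+\frac{\rho^2n}d\Bigr).
$$

*Proof.* By scaling the outer weights, we may assume $|r|_4=1$. Put $\delta=\sqrt{d/n}$, so that $\delta|r_i|\le\delta n^{1/4}\le1$. Until $\eta\le1$ is fixed, constants do not depend on it.

Split each $z_i$ into $k+2$ blocks of dimension $d$. Draw $w^0,\dots,w^k$ independently from $\mathcal N(0,I_d/d)$, and form the atom (A.7) with

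$$
\xi_j=\prod_{l=1}^k(w^l\cdot z_j^l),\qquad u=\frac\eta{\sqrt{nd}}\sum_{j=1}^nr_j\xi_jz_j^*.
$$

Then $\mathbb E\|u\|^2\le\eta^2$. Write $\mathbb E_w$ for expectation over the weights, and $\|\cdot\|_{L^p}$ for the norm over both weights and data.

Fix $i$, and put $\tau_l^2=\|z_i^l\|^2/d$. At $z=z_i$ we have $U=W+D$, where

$$
W=\frac\eta{\sqrt{nd}}\sum_{j\ne i}r_j\xi_j\,z_j^*\cdot z_i^*,\qquad D=\eta\delta r_i\xi_i\tau_*^2.
$$

Given $z_i^*$ and all the $\xi_j$, the variable $W$ is a centered Gaussian of variance $\eta^2\tau_*^2n^{-1}\sum_{j\ne i}r_j^2\xi_j^2$. By Minkowski's inequality, for each fixed $p$,

$$
\|W\|_{L^p}\le C_p\eta,\qquad\|D\|_{L^p}\le C_p\eta\delta|r_i|\le C_p\eta. \tag{A.9}
$$

With (A.8), this gives $\|A(z_i)\|_{L^4}\le C\eta$.

Neither $W$ nor $D$ depends on $w^0$. Averaging over $w^0$ replaces $\chi$ by its convolution $\bar\chi$ with $\mathcal N(0,\tau_0^2)$. Thus

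$$
\mathbb E_wA(z_i)=\mathbb E_wH(t,W+D),\qquad H(t,U)=\int_0^U\mathsf P_t\bar\chi(\iota v)\,dv.
$$

For every activation, $\bar\chi^{(k)}$ and $\bar\chi^{(k+1)}$ are bounded by $CM$, where $M=1+\tau_0^{-4}$. Each fixed moment of $M$ is bounded for large $d$. Direct differentiation and (A.6) give

$$
|\partial_{t_1}\cdots\partial_{t_k}H|\le CM|U|,\qquad|\partial_U^2H|\le CM|\xi_i|. \tag{A.10}
$$

*Interference from the other labels.* Let $X=\mathbb E_wH(t,W)$. Since $W$ does not involve $z_i^1,\dots,z_i^k$, the variable $X$ is odd in each of these blocks. Its mixed gradient in them is

$$
\nabla_1\cdots\nabla_kX=\mathbb E_w\bigl[\partial_{t_1}\cdots\partial_{t_k}H(t,W)\ w^1\otimes\cdots\otimes w^k\bigr].
$$

The entries of $d^{k/2}w^1\otimes\cdots\otimes w^k$ are orthonormal random variables. By Bessel's inequality and (A.10), the mixed gradient has Hilbert–Schmidt norm at most $Cd^{-k/2}M(\mathbb E_wW^2)^{1/2}$.

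Apply (F1) in the $k$ blocks successively. At each application, the conditional mean is zero by oddness. Since $n\le\eta^2d^{k+1}$, we obtain

$$
\|X\|_{L^4}\le C\eta\,d^{-k/2}\le C\eta^2\delta. \tag{A.11}
$$

*Contribution of the label $r_i$.* By Taylor's theorem and (A.10),

$$
\bigl|H(t,W+D)-H(t,W)-D\,\mathsf P_t\bar\chi(0)\bigr|\le CM|\xi_i|\,|D|\,(|W|+|D|).
$$

By (A.9), the right side has $L^4$ norm at most $C\eta^2\delta|r_i|$. Given the data, the $t_l$ are independent centered Gaussians of variance $\tau_l^2$. Symmetry and integration by parts in each $t_l$ give

$$
\mathbb E_w\bigl[D\,\mathsf P_t\bar\chi(0)\bigr]=\eta\delta r_i\kappa_i,\qquad
\kappa_i=\tau_*^2\tau_1^2\cdots\tau_k^2\ \mathbb E_w\bar\chi^{(k)}(t_1+\cdots+t_k).
$$

Put $\tau^2=\sum_{l=0}^k\tau_l^2$. The last expectation equals

$$
-\frac1{\sqrt{2\pi}\,\tau^3}\ \ \text{(ReLU)},\qquad
\frac1{\sqrt{2\pi}\,\tau}\ \ \text{(ReGLU)},\qquad
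\phi^{(k+\iota)}(0)+O(\rho\tau)\ \ \text{(smooth)}.
$$

Hence $\kappa_i$ converges in $L^4$ to a constant $\kappa\ne0$ as $d\to\infty$ and $\rho\to0$. Choose $d_0$ and $\rho_0$, depending on $\eta$, so that $\|\kappa_i-\kappa\|_{L^4}\le\eta$. Together with (A.11), this yields

$$
\|\mathbb E_wA(z_i)-\kappa\eta\delta r_i\|_{L^4}\le C\eta^2\delta(1+|r_i|).
$$

*Sampling.* Take $J=\lceil(\eta\delta)^{-2}\rceil$ atoms, independent given the data. Let $F$ be their average divided by $\kappa\eta\delta$. At $z_i$, the average differs from $\mathbb E_wA(z_i)$ by at most $C\eta/\sqrt J\le C\eta^2\delta$ in $L^4$. Therefore

$$
\|F(z_i)-r_i\|_{L^4}\le C\eta(1+|r_i|).
$$

Averaging fourth powers over $i$ gives $\mathbb E|r-F|_4^4\le C\eta^4$. Fix $\eta$ so that this is at most $1/16$.

The width is now at most $Cn/d$. The squared outer weights sum to at most $C\rho^{-2q}/(\eta^2\delta^2J)\le C\rho^{-2q}$. The squared hidden weights have expected sum at most $C\rho^2J$. ∎

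#### A.2.2 Removing a Tiny Residual Exactly

**Lemma 8 (Exact correction).** *There is a constant $a_0$ such that, for $K^2\le n\le K^{k+3/4}$, the following holds with probability $1-o(1)$. Every $r\in\mathbb R^n$ with $\|r\|_2\le n^{-a_0}$ is interpolated by a network of width at most $Cn/K$ with $\|\theta\|_F^2\le1$.*

*Proof.* We may assume $\|z_i\|\le n$ for all $i$.

*ReLU and ReGLU.* We adapt Baum's construction [4, 6]. Split the sample into at most $3n/K$ groups of size at most $K/2$. For each group, choose a unit vector $w$ that is orthogonal to its points and depends only on them.

With probability $1-o(1)$, every group has two properties. First, $|w\cdot z_j|\ge n^{-3}$ for all $j$ outside the group, by a union bound. Second, its data matrix has least singular value at least $1$, by the standard Gaussian estimate. The second property lets us prescribe the values $v\cdot z_i$ on the group, with $\|v\|$ at most their Euclidean norm.

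If $\|v\|\le n^{-4}$, the function

$$
\phi((w+v)\cdot z)+\phi((w-v)\cdot z)-2\phi(w\cdot z)
$$

equals $|v\cdot z_i|$ on the group and vanishes on the rest of the sample. Suppose $\|r\|_2\le n^{-7}$.

For ReLU, use this function twice per group, with $v\cdot z_i=n(\pm r_i)_+$ and coefficients $\pm1/n$. For ReGLU, use it once, with $v\cdot z_i=n^{-5}$, a value weight satisfying $w'\cdot z_i=n^7r_i$, and coefficient $n^{-2}$. All hidden weights have norm at most $2$. After balancing by homogeneity, each neuron has squared norm at most $C/n$, so the total is at most $C/K$.

*Smooth activations.* Take $q=k+1$ blocks $z^1,\dots,z^k,z^*$ of dimension $d=\lfloor K/q\rfloor$. Choose $J=\lceil n/d\rceil\le d^k$ distinct indices $\nu\in[d]^k$. Let $\mathsf M$ be the $n\times Jd$ matrix whose $i$th row lists the vectors $z^1_{i,\nu_1}\cdots z^k_{i,\nu_k}\,z_i^*$.

The rows are independent, and the entries of a row are orthonormal polynomials of degree $q$. Apply (F2) to the inner product of one row with a unit vector orthogonal to the others. With probability $1-O(1/n)$, every row is at distance at least $n^{-2q}$ from the span of the others. The columns of the pseudoinverse $\mathsf M^+$ have norms reciprocal to these distances. Hence $\mathsf M\mathsf M^+=I$ and $\|\mathsf M^+\|\le n^{2q+1}$.

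Set $\rho=n^{-3q-5}$ and $\kappa=\phi^{(k+\iota)}(0)$. For $\mathbf u=(u_\nu)\in\mathbb R^{Jd}$, let $\Xi(\mathbf u)\in\mathbb R^n$ be $\kappa^{-1}$ times the sum of the atoms with $w^0=0$, $w^l=e_{\nu_l}$ and $u=u_\nu$. By (A.6), for $\|\mathbf u\|\le1$,

$$
\|\Xi(\mathbf u)-\mathsf M\mathbf u\|_2\le C\rho\,n^{q+1}J\sqrt n\le n^{-2q-2}.
$$

Suppose $\|r\|_2\le\rho^{q+1}n^{-2q-2}$. Then the continuous map

$$
\mathbf u\longmapsto\mathsf M^+\bigl(\rho^{-q-1}r-\Xi(\mathbf u)+\mathsf M\mathbf u\bigr)
$$

sends the unit ball into itself. By Brouwer's theorem it has a fixed point, at which $\rho^{q+1}\Xi(\mathbf u)=r$. The corresponding network has at most $CJ$ neurons, each of norm at most $C\rho$. ∎

### A.3 Proof of Theorem 3

We combine Theorems 2 and 4 with Lemma 9, which follows the main proof.

*Proof of Theorem 3.* Let $\sigma\le\varepsilon/4$, and take $b$ and $\theta_\sigma$ from Lemma 9. By Markov's inequality, $\widehat{\mathcal L}(\theta_\sigma)\le\varepsilon/4$ with probability at least $1-\varepsilon/4$. On this event, comparison with $\theta_\sigma$ shows that the networks in (a) and (b) have training loss at most $\varepsilon/2$ and squared norm at most $2bK$.

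For (c), apply Theorem 2 to $h=g-g_\sigma$, and add the resulting network to $\theta_\sigma$. With probability at least $1-\varepsilon/4$, this gives an interpolant of width at most $m$ and squared norm at most

$$
B_*=2bK+C\varepsilon^{-1}\sigma^{2/(q+1)}(n/K)^{q/(q+1)}.
$$

Thus all networks in the theorem have loss at most $\varepsilon/2$ and squared norm at most $B_*$. Since $B_*\ge K$, the bound in Theorem 4 is at most

$$
C\sqrt{KB_*^{1+1/q}/n}\le C\bigl(b^2/C_\varepsilon+\varepsilon^{-2}\sigma^{2/q}\bigr)^{1/2}.
$$

Choose first $\sigma$ and then $C_\varepsilon$ so that this is at most $\varepsilon^2/4$. By Markov's inequality, the supremum of $\mathcal R-\widehat{\mathcal L}$ over the ball exceeds $\varepsilon/2$ with probability at most $\varepsilon/2$. ∎

The next lemma is the routing construction of [1], applied to a general activation.

**Lemma 9 (Specialized approximation).** *For every $\sigma>0$ there are a constant $b\ge1$ and a function $g_\sigma$ with $\mathbb E(g-g_\sigma)(z_1)^4\le\sigma^4$ such that the following holds. For every $K$, a network $\theta_\sigma$ of width and squared norm at most $bK$ computes $g_\sigma(z_c)$.*

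*Proof.* The function $\psi(t)=\phi(t)-\phi(t-1)$ is bounded. It is nonconstant for ReLU. It is also nonconstant for smooth $\phi$, since otherwise $\phi''$ would be periodic and integrable, hence zero. By (F4), we may take $g_\sigma(t)=\sum_la_l\psi(s_lt+b_l)$, a finite sum.

The $j$th coordinate of $x$ is $x_j=\mathbf 1_{\{c=j\}}$. Hence

$$
g_\sigma(z_c)=\sum_{j=1}^K\sum_la_l\bigl[\phi(s_lz_j+b_lx_j)-\phi(s_lz_j+(b_l-1)x_j)\bigr].
$$

In the gated case, multiply the $j$th term by $x_j$. ∎

### A.4 Proof of Theorem 4

For smooth activations, let $\widetilde N_\vartheta$ be $N_\vartheta$ minus its degree-two Taylor polynomial at $x=0$. For ReLU and ReGLU, let $\widetilde N_\vartheta=N_\vartheta$. With independent random signs $\omega_i$, put

$$
Z(\vartheta)=\frac1n\sum_i\omega_i\widetilde N_\vartheta(x_i),\qquad\bar q=\min\{q,2\}.
$$

*Step 1: a single neuron.* Let $\|\vartheta\|\le R$, and let $\dot\vartheta$ be a unit vector. The variable

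$$
Y=1+\frac{|w\cdot x|+|w'\cdot x|}R+|\dot w\cdot x|+|\dot w'\cdot x|
$$

is sub-Gaussian with a universal constant. Primed terms are omitted for standard neurons. We claim that, wherever the derivative exists,

$$
|\partial_{\dot\vartheta}\widetilde N_\vartheta(x)|\le C\min\{(RY)^q,(RY)^{\bar q}\}. \tag{A.12}
$$

For ReLU and ReGLU this is immediate. In the smooth case, $\widetilde N_\vartheta$ is a neuron whose activation $\tilde\phi$ is $\phi$ minus its Taylor polynomial of degree two (standard) or one (gated). Taylor's theorem gives

$$
\begin{aligned}
\text{standard:}\quad&|\tilde\phi(t)|+|t\tilde\phi'(t)|\le C\min\{|t|^q,t^2\},\\
\text{gated:}\quad&|\tilde\phi(t)|+|t\tilde\phi'(t)|\le C\min\{|t|^{q-1},|t|\}.
\end{aligned}
$$

The product rule now yields (A.12).

To bound the $p$th moment, use the first bound in (A.12) for two factors and the second for the other $p-2$. Integrating along a segment, we find that for $\|\vartheta\|,\|\vartheta'\|\le R$ and $p\ge2$,

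$$
\mathbb E|\widetilde N_\vartheta-\widetilde N_{\vartheta'}|^p\le C^pp!\,\|\vartheta-\vartheta'\|^pR^{2q}R^{\bar q(p-2)}.
$$

Let $\pi_l^R$ round the radius-$R$ ball to a $2^{-l}R$-net of size at most $e^{CK(l+1)}$, with $\pi^R_0=0$. Apply (F3) to the increments between consecutive nets, and sum over the levels from $l$ onward. Since $\sum_{l'\ge l}(l'+1)2^{-l'}\le C2^{-l/2}$,

$$
\mathbb E\sup_{\|\vartheta\|\le R}|Z(\vartheta)-Z(\pi_l^R\vartheta)|\le C2^{-l/2}\Bigl(R^{q+1}\sqrt{K/n}+R^{\bar q+1}K/n\Bigr). \tag{A.13}
$$

*Step 2: the largest neurons.* Sort the neurons by decreasing norm, so that $\|\vartheta_j\|\le R_j:=\sqrt{2B/j}$. Let $s=\lceil(2B)^{1+1/q}\rceil$, and add zero neurons if the width is below $s$. We may assume $Ks\le n$, since otherwise the theorem is trivial. Note that

$$
R_s\le1,\qquad sR_s^2=2B,\qquad sR_s^{q+1}\le C\sqrt s.
$$

For $j\le s$, round $\vartheta_j$ by $\pi^{R_j}_{l_j}$, where $l_j=\lceil(q+1)\log_2(s/j)\rceil$. Since $\sum_{j\le s}(l_j+1)\le Cs$, there are at most $e^{CKs}$ rounded configurations.

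We have $2^{-l_j/2}\le(R_s/R_j)^{q+1}$. By (A.13), the sum of the rounding errors has Rademacher complexity at most

$$
Cs\bigl(R_s^{q+1}\sqrt{K/n}+K/n\bigr)\le C\sqrt{Ks/n}.
$$

*Step 3: the remaining neurons.* We have

$$
\Bigl|\sum_{j>s}Z(\vartheta_j)\Bigr|\le2B\sup_{0<\|\vartheta\|\le R_s}\frac{|Z(\vartheta)|}{\|\vartheta\|^2}.
$$

For $q\ge2$, apply (A.13) with $l=0$ on dyadic shells and sum the geometric series. For ReLU the ratio is scale invariant, so one shell suffices. In both cases the expectation is at most

$$
CB\bigl(R_s^{q-1}\sqrt{K/n}+K/n\bigr)\le C\sqrt{Ks/n}.
$$

*Step 4: the polynomial part.* We can write $\sum_j(N_{\vartheta_j}-\widetilde N_{\vartheta_j})(x)=\langle\Theta,(x,x\otimes x)\rangle$ with $\|\Theta\|\le CB^{3/2}$. Round $\Theta$ to a $1$-net of size at most $e^{CK^2\log(2B)}$. The rounding error has Rademacher complexity at most $(\mathbb E\|(x,x\otimes x)\|^2/n)^{1/2}\le CK/\sqrt n$.

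*Step 5: conclusion.* Put $\ell=Ks+K^2\log(2B)$. By Steps 2–4, every network in the ball has the form $f+h$. Here $f$ lies in a fixed set of size at most $e^{C\ell}$, and $h$ lies in a fixed class $\mathcal H\ni0$ of Rademacher complexity at most $C\sqrt{\ell/n}$.

The clipped squared loss is bounded by $4G_0^2$ and is $4G_0$-Lipschitz in the prediction. For fixed $f$, let $\Phi_f$ be the supremum over $h\in\mathcal H$ of the absolute difference between the population and empirical clipped losses of $f+h$. Symmetrization and contraction give $\mathbb E\Phi_f\le C\sqrt{\ell/n}$. By the bounded-differences inequality, $\Phi_f-\mathbb E\Phi_f$ is sub-Gaussian with variance proxy $C/n$. Hence $\mathbb E\max_f\Phi_f\le C\sqrt{\ell/n}$.

The empirical clipped loss is at most $\widehat{\mathcal L}$, which proves the theorem. ∎

### A.5 Proof of Proposition 5

We use the following consequence of [17, Theorem 1]. Suppose a class has worst-case Rademacher complexity $\mathfrak r$ on $n$ points, and its squared loss is bounded by $b_0$. Then, with probability at least $1-\delta$, every member has population loss at most

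$$
2\widehat{\mathcal L}+C\bigl(\mathfrak r^2\log^3n+b_0\log(1/\delta)/n\bigr).
$$

Fix $\sigma>0$, and let $B=bK$ as in Lemma 9. Choose $\Lambda=C(K+\log n)$ so that $\Omega=\{\|x\|^2\le\Lambda\}$ has probability at least $1-n^{-4}$. ReLU networks of squared norm at most $B$ satisfy $|f(x)|\le B\|x\|$. On $\Omega$ we thus have $b_0\le CB^2\Lambda$, and $\mathfrak r\le2B\sqrt{\Lambda/n}$ by [1, 14].

Apply the cited bound to the distribution conditioned on $\Omega$, with $\delta=n^{-2}$. Three exceptional events remain: the bound fails, a training point leaves $\Omega$, or the test point leaves $\Omega$. Using $|f(x)|\le B\|x\|$ and Cauchy–Schwarz, they contribute at most $CB^2K/n^2$ to the expected risk.

An ERM has expected training loss at most $\sigma^2$. Therefore, for $n\ge K^3\log^4K$,

$$
\mathbb E\|\widehat f-f^\star\|_{L^2}^2\le2\sigma^2+\frac{Cb^2K^2(K+\log n)\log^3n}n\le2\sigma^2+\frac{Cb^2}{\log K}.
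$$

Let $\sigma=\sigma_K$ tend to zero slowly enough that $b^2=o(\log K)$. ∎
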